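# An Almost Sure Weak Ergodic Theorem for S-Mappings of Stationary Nonexpansive Sequences in $L^p$, $1<p<\infty$, and Related Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The S-mapping of an infinite family of nonexpansive mappings is a limit, which exists because the third coefficient stays away from zero. We ask what remains when this coefficient may vanish and the space has no inner product. Let the mappings and the coefficients form a stationary sequence, with the mappings acting on a closed convex subset of a separable, uniformly convex and uniformly smooth Banach space. Suppose that the set is bounded, or that almost all the mappings fix one given point. We prove that the Cesàro means of the finite S-mappings converge weakly almost surely, provided that either the middle coefficients are positive or the two moduli of the space have primitive recursive bounds. The second alternative covers $L^p$ for $1<p<\infty$. We apply the result to strict pseudocontractions in $L^p$, $2\le p<\infty$.

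## 1. Introduction

Let $E$ be a real Banach space, and let $C\subset E$ be nonempty, closed and convex. A mapping $T:C\to E$ is *nonexpansive* if it does not increase distances. It is *averaged* if $T=(1-\beta)I+\beta T'$, where $0<\beta<1$ and $T'$ is nonexpansive. We write $F(T)$ for the fixed point set and $\rightharpoonup$ for weak convergence.

In 2011, Kangtunyakarn [1] considered nonexpansive mappings $T_1,T_2,\ldots$ of $C$ into itself, together with nonnegative triples $(\alpha_1^j,\alpha_2^j,\alpha_3^j)$ of sum one. He defined

$$
U_{n,n+1}=I,\qquad U_{n,k}=\alpha_1^kT_kU_{n,k+1}+\alpha_2^kU_{n,k+1}+\alpha_3^kI,\qquad S_n=U_{n,1}. \tag{1.1}
$$

The choice $\alpha_2^j=0$ gives the W-mappings of [2]. He worked in a Hilbert space, with positive coefficients, a common fixed point and $\alpha_1^j+\alpha_2^j\le b<1$. Under these assumptions $S_nx$ converges, and the limit $S$ satisfies $F(S)=\bigcap_jF(T_j)$ [1, Lemmas 2.8 and 2.10]. The convergence comes from the bound $b<1$. For W-mappings, Sulaver [3] showed that the exact condition for convergence for all such families is that the product of the weights vanishes.

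This leads to our question. *Does the S-mapping still exist, as a limit of means, when $\alpha_3^j$ is allowed to be zero? Does the answer depend on an inner product?*

Some assumption on the sequence is needed. Take $C=[-1,1]$ and coefficients $(1,0,0)$. Let $T_j=-I$ when $j$ is a factorial, and $T_j=I$ otherwise. Then the Cesàro means of $S_n1$ diverge. We assume that the sequence is stationary, which includes periodic sequences and independent, identically distributed ones. The problem then concerns the means of backward products,

$$
\frac1N\sum_{n=0}^{N-1}R_\omega R_{\sigma\omega}\cdots R_{\sigma^{n-1}\omega}f(\sigma^n\omega), \tag{1.2}
$$

where $\sigma$ preserves a probability measure and each $R_\omega$ is nonexpansive.

In 1957, Beck and Schwartz [4] proved that (1.2) converges almost surely for *linear* contractions of a reflexive space. For *one* nonlinear mapping with a fixed point, Baillon [5] proved weak convergence of the means in Hilbert space. Bruck [6] and Reich [7] extended his theorem to uniformly convex spaces with a Fréchet differentiable norm. Their result, applied in $L^2(\Omega;E)$, gives weak convergence of (1.2) in that space. It gives no information at individual points $\omega$, and pointwise ergodic theorems can fail for nonlinear operators on function spaces [8].

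For nonlinear stationary products, Karlsson and Margulis [9] and Gouëzel and Karlsson [10] described the direction of escape when orbits grow linearly. Their conclusions are trivial for bounded orbits. Hermer, Luke and Sturm [11] proved convergence of the averaged *distributions* for independent, identically distributed nonexpansive mappings of a Euclidean space, when an invariant measure exists.

In this paper we prove that (1.2) converges weakly almost surely in separable, uniformly convex and uniformly smooth spaces (Theorem 3.1). We assume that $C$ is bounded, or that $f$ is at integrable distance from an invariant section. We also assume that the mappings are averaged, or that the moduli of $E$ satisfy a weak growth condition, which all moduli of power type satisfy. In these spaces the result is a pointwise form of the theorem of Bruck and Reich, and a nonlinear form, for weak convergence, of the theorem of Beck and Schwartz. Theorem 3.2 deduces the answer to our question.

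In place of inner products, we follow the numbers $\langle z,Jy\rangle$, where $J$ is the duality mapping, $y$ is a shorter mean and $z$ is a longer one. If these numbers hardly change, the mappings act on the means almost as linear contractions. This in turn limits how often the numbers can change for a still shorter mean. An induction over all lengths combines the two facts.

## 2. Preliminaries

Throughout, $E$ is separable, uniformly convex and uniformly smooth, and $B$ is its closed unit ball. Its moduli are

$$
\delta_E(\varepsilon)=\inf\Big\{1-\tfrac12\|x+y\|:\ x,y\in B,\ \|x-y\|\ge\varepsilon\Big\},
$$

$$
\rho_E(t)=\sup\Big\{\tfrac12\big(\|x+ty\|+\|x-ty\|\big)-1:\ \|x\|=\|y\|=1\Big\}.
$$

The duality mapping $J:E\to E^*$ is defined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. It is uniformly continuous on bounded sets. By Day's theorem [12] and duality, $L^2(\Omega;E)$ is again uniformly convex and uniformly smooth.

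**Lemma 2.1** (see [6, 7]). *Let $T$ be a nonexpansive self-mapping of a nonempty bounded closed convex subset of a uniformly convex Banach space with a Fréchet differentiable norm. Then the Cesàro means of every orbit converge weakly to a fixed point of $T$.*

**Lemma 2.2** (see [13]). *For $\varepsilon>0$ and $M\in\mathbb N$ there is $\delta>0$, depending only on $E$, $\varepsilon$ and $M$, with the following property. Let $D\subset B$ be closed and convex, and let $G:D\to E$ be nonexpansive. If $x_1,\dots,x_M\in D$ satisfy $\|x_i-x_j\|-\|Gx_i-Gx_j\|\le\delta$ for all $i,j$, then*

$$
\Big\|G\Big(\frac1M\sum_ix_i\Big)-\frac1M\sum_iGx_i\Big\|\le\varepsilon .
$$

The next inequalities are standard. We prove them in order to display their dependence on the moduli. Put

$$
\gamma(\varepsilon)=\frac{\varepsilon^2\delta_E(\varepsilon/2)^2}{64},\qquad
\theta(t)=t+4\sqrt t+\frac{8\rho_E(\sqrt t)}{\sqrt t},\qquad
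\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .
$$

The function $\theta$ is nondecreasing and tends to $\theta(0):=0$ as $t\downarrow0$.

**Lemma 2.3.** *Let $x,y\in2B$, $h\in E$ and $0<\varepsilon\le1$.*

(a) $0\le\|x+h\|^2-\|x\|^2-2\langle h,Jx\rangle\le\|h\|\,\theta(\|h\|)$.

(b) *If $\|x-y\|\ge\varepsilon$, then $\frac12\phi(x,y)\ge\frac12\|x\|^2+\frac12\|y\|^2-\|\frac{x+y}2\|^2\ge\gamma(\varepsilon)$.*

(c) *If $\xi_1,\dots,\xi_M$ are independent, identically distributed and $B$-valued, then $\mathbb E\|\frac1M\sum_i\xi_i-\mathbb E\xi_1\|^2\le2\theta(2/M)$.*

*Proof.* (a) The lower bound is the subgradient inequality. The upper bound is clear for $x=0$. For $x\ne0$, put $t=\|h\|$. The definition of $\rho_E$ and the bound $\|x-h\|\ge\|x\|-\langle h,Jx\rangle/\|x\|$ give

$$
\|x+h\|-\|x\|\le\langle h,Jx\rangle/\|x\|+2\|x\|\rho_E(t/\|x\|).
$$

So the middle term of (a) is at most $t^2+4\|x\|^2\rho_E(t/\|x\|)$. If $\|x\|\le\sqrt t$, use $\rho_E(s)\le s$. Otherwise use that $\rho_E(s)/s$ is nondecreasing.

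(b) By (a), $\|\frac{x+y}2\|^2\ge\langle x,Jy\rangle$, which is the first inequality. Put $s=\max(\|x\|,\|y\|)\in[\varepsilon/2,2]$ and $\delta=\delta_E(\varepsilon/2)$. Then $\|\frac{x+y}2\|\le s(1-\delta)$. If both norms are at least $s(1-\delta/2)$, the middle term is at least $s^2\delta/4$. Otherwise it is at least $(\|x\|-\|y\|)^2/4\ge s^2\delta^2/16$.

(c) Add the centered terms $(\xi_i-\mathbb E\xi_1)/M$ one at a time and apply (a). The linear terms have expectation zero. ∎

Our use of (c) below is Maurey's sampling argument [14].

**Definition 2.4.** Write $A^{\circ n}$ for the $n$th iterate of a function $A$. Define increasing functions on $\mathbb N$ by

$$
A_0(n)=n+1,\qquad A_{r+1}(n)=A_r^{\circ n}(4n).
$$

A *gauge* is a function $\eta:(0,1]\to(0,1]$. It is *tame* if $1/\eta(1/n)\le A_r(n)$ for some $r$ and all $n$. The space $E$ is *tame* if some tame gauge $\eta$ satisfies

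$$
\delta_E(\varepsilon)\ge\eta(\varepsilon),\qquad \rho_E(\eta(\varepsilon))\le\varepsilon\,\eta(\varepsilon)\qquad(0<\varepsilon\le1).
$$

The functions bounded by some $A_r$ are exactly those bounded by a primitive recursive function. They are closed under sums, products, exponentials, compositions and the iteration $n\mapsto\Phi^{\circ\Psi(n)}(n)$. Every space whose two moduli are of power type is tame. This includes the $L^p$ spaces, the Schatten classes [15] and their closed subspaces, for $1<p<\infty$.

**Definition 2.5.** Let $\sigma$ be an invertible, bimeasurable, measure preserving transformation of a probability space $(\Omega,\mathbb P)$. A *stationary family* consists of continuous mappings $R_\omega:C\to C$ such that $\omega\mapsto R_\omega x$ is measurable for each $x$. An *invariant section* is a measurable $g:\Omega\to C$ with $g(\omega)=R_\omega g(\sigma\omega)$ almost surely.

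Let $(T_\omega)$ be a stationary family, and let $\alpha_1,\alpha_2,\alpha_3\ge0$ be measurable functions of sum one. The S-mappings that they generate at $\omega$ are given by (1.1), with $T_j=T_{\sigma^{j-1}\omega}$ and $\alpha_i^j=\alpha_i(\sigma^{j-1}\omega)$.

Part (a) of the next lemma is a quantitative form of an argument in [6, 7]. Part (b) is what replaces the inner product. Its gauge does not depend on the number of points, and its hypothesis involves each pair in only one order.

**Lemma 2.6.** *There is a gauge $\eta_1$, depending only on $E$ and tame if $E$ is tame, with the following properties. Let $D\subset B$ be convex with $0\in D$. Let $G:D\to E$ be nonexpansive with $G0=0$, and write $z'=Gz$.*

(a) *If $y,z\in D$ and both $\|y\|^2-\|y'\|^2$ and $\|z\|^2-\|z'\|^2$ are at most $\eta_1(\varepsilon)$, then*
$$\langle z',Jy'\rangle\ge\langle z,Jy\rangle-\varepsilon .$$

(b) *If $z_1,\dots,z_m\in D$ and $|\langle z_k',Jz_j'\rangle-\langle z_k,Jz_j\rangle|\le\eta_1(\varepsilon)$ for all $j\le k$, then*

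$$
\Big\|\sum_kc_kz_k'\Big\|\le\Big\|\sum_kc_kz_k\Big\|+\varepsilon\qquad\text{whenever }\sum_k|c_k|\le1 .
$$

*Proof.* Let $y\in D$ satisfy $\|y\|^2-\|y'\|^2\le\delta$. For $v\in D$, apply Lemma 2.3(a) to both sides of $\|y'-Gv\|^2\le\|y-v\|^2$. This gives

$$
2\langle Gv,Jy'\rangle\ge2\langle v,Jy\rangle-\delta-\|v\|\theta(\|v\|). \tag{2.1}
$$

Suppose also that $v=w+\lambda y$, with $w\in D$ and $\lambda>0$. Both $(Gv-Gw)/\lambda$ and $y'$ have norm at most $\|y\|$. Hence (2.1) gives

$$
\phi\Big(\frac{Gv-Gw}\lambda,\,y'\Big)\le\frac{2\big(\langle Gw,Jy'\rangle-\langle w,Jy\rangle\big)+\delta+\|v\|\theta(\|v\|)}{\lambda}. \tag{2.2}
$$

(a) Choose $\lambda\in(0,1]$, and then $\delta>0$, so that $\theta(\lambda)+\delta/\lambda\le\gamma(\varepsilon/2)$. Assume the hypothesis with $\delta$ in place of $\eta_1(\varepsilon)$. Apply (2.2) with $w=0$ and with $z$ in place of $y$. By Lemma 2.3(b), $\|G(\lambda z)/\lambda-z'\|\le\varepsilon/2$. Inequality (2.1) with $v=\lambda z$ gives $\langle G(\lambda z)/\lambda,Jy'\rangle\ge\langle z,Jy\rangle-\varepsilon/2$. These two bounds prove (a).

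(b) It suffices to obtain the error $6\varepsilon$. Choose $M$ with $4\theta(2/M)\le\varepsilon^2$. Put $\varepsilon_M=\varepsilon$ and $\varepsilon_{i-1}=\gamma(\varepsilon_i/2)/4$ for $i=M,\dots,1$. Choose $0<\lambda\le1/M$, and then $\delta>0$, so that

$$
M\theta(\lambda M)\le\varepsilon_0,\qquad 2M\delta+\delta/\lambda\le\varepsilon_0 .
$$

Assume the hypothesis with $\delta$ in place of $\eta_1(\varepsilon)$. Its case $j=k$ gives $\|z_k\|^2-\|z_k'\|^2\le\delta$.

Take at most $M$ indices, arranged as $k_1\ge k_2\ge\cdots$. Put

$$
v_i=\lambda\sum_{l\le i}z_{k_l}\in D,\qquad e_i=\Big\|\frac{Gv_i}\lambda-\sum_{l\le i}z'_{k_l}\Big\|.
$$

We show by induction that $e_i\le\varepsilon_i$, starting from $e_0=0$. Since $k_l\ge k_i$ for $l<i$, the hypothesis gives

$$
\langle Gv_{i-1},Jz'_{k_i}\rangle-\langle v_{i-1},Jz_{k_i}\rangle\le\lambda(e_{i-1}+M\delta).
$$

With $w=v_{i-1}$ and $y=z_{k_i}$, the right side of (2.2) is therefore at most $2\varepsilon_{i-1}+2\varepsilon_0\le\gamma(\varepsilon_i/2)$. Lemma 2.3(b) yields $e_i\le\varepsilon_{i-1}+\varepsilon_i/2\le\varepsilon_i$.

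Now let $b_k\ge0$ with $\sum b_k\le1$. Draw $M$ independent pairs, each equal to $(z_k,z_k')$ with probability $b_k$ and to $(0,0)$ otherwise. By Lemma 2.3(c), there is a sample whose two means are within $\varepsilon$ of $\sum b_kz_k$ and $\sum b_kz_k'$, respectively. Applying the preceding paragraph to this sample, we obtain $v\in D$ with

$$
\Big\|\frac v{\lambda M}-\sum b_kz_k\Big\|\le\varepsilon,\qquad\Big\|\frac{Gv}{\lambda M}-\sum b_kz_k'\Big\|\le2\varepsilon .
$$

Do this for the positive and the negative parts of $(c_k)$, obtaining $v^+$ and $v^-$. The inequality $\|Gv^+-Gv^-\|\le\|v^+-v^-\|$ gives (b) with error $6\varepsilon$.

All the parameters were obtained from $\gamma$ and $\theta$ by arithmetic operations, compositions and one iteration. So $\eta_1$ can be taken tame when $E$ is tame. ∎

**Definition 2.7.** A *chain* is a sequence of convex sets $D_u\subset B$ containing $0$, together with nonexpansive mappings $G_u:D_{u-1}\to D_u$ that fix $0$. An *orbit* on an interval $Q$ of integers is a sequence $z(u)\in D_u$ such that $z(u)=G_uz(u-1)$ whenever $u-1,u\in Q$.

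A family $(z_k)_{k\in\Lambda}$, with $\Lambda\subset\mathbb N$, is *$\varepsilon$-quiet on $Q$* if every $z_k$ is an orbit on $Q$ and, for all $j\le k$ in $\Lambda$, the function $u\mapsto\langle z_k(u),Jz_j(u)\rangle$ has oscillation at most $\varepsilon$ on $Q$.

The next proof uses James's observation [16] that a ball in a uniformly convex space contains no deep, uniformly separated dyadic tree.

**Lemma 2.8.** *There is a gauge $\eta_2$, depending only on $E$ and tame if $E$ is tame, with the following property. Let $(z_k)_{k\in\Lambda}$ be $\eta_2(\varepsilon)$-quiet on a finite interval $Q$, and let $y$ be any orbit of the same chain on $Q$. Then $Q$ splits into at most $1/\eta_2(\varepsilon)$ intervals, on each of which $\|y\|^2$ and all the functions $\langle z_k,Jy\rangle$ have oscillation at most $\varepsilon$.*

*Proof.* Let $\delta$ be the largest reciprocal of an integer not exceeding $\min\{\varepsilon,\eta_1(\varepsilon/4),\eta_1(\varepsilon/8)\}$. Let $d$ be the least integer greater than $2/\gamma(\varepsilon/8)$. We show that $\eta_2(\varepsilon)=2^{-d}\delta$ works.

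The function $\|y\|^2$ is nonincreasing and takes values in $[0,1]$. So $Q$ splits into at most $1/\delta$ intervals on which its oscillation is at most $\delta$. Fix one of them, with left endpoint $t_0$, and put $a_k(u)=\langle z_k(u),Jy(u)\rangle$. On this interval, Lemma 2.6(a) gives

$$
a_k(v)\ge a_k(u)-\varepsilon/4\qquad(u\le v). \tag{2.3}
$$

Split the interval, from left to right, into maximal pieces on which no $a_k$ increases by more than $\varepsilon$. By (2.3), it suffices to show that there are at most $2^d$ pieces.

Suppose that there are more. Then there are times $s_1<t_1\le s_2<t_2\le\cdots$ and indices $k_l$, for $1\le l\le2^d$, such that

$$
a_{k_l}(t_l)>c_l+\varepsilon,\qquad\text{where }c_l=a_{k_l}(s_l)\in[-1,1].
$$

By (2.3),

$$
a_{k_l}(t_i)\ge c_l+3\varepsilon/4\quad(l\le i),\qquad a_{k_l}(t_i)\le c_l+\varepsilon/4\quad(l>i).
$$

For a dyadic block $V\subset\{1,\dots,2^d\}$, let $z_V$ and $c_V$ be the means of $z_{k_l}$ and $c_l$ over $l\in V$. If $V$ has left and right halves $V^-$ and $V^+$, take $i=\max V^-$. Averaging the last inequalities and using $\|Jy\|\le1$, we get

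$$
\|z_{V^-}(t_i)-z_{V^+}(t_i)\|+|c_{V^-}-c_{V^+}|\ge\varepsilon/2 .
$$

Apply Lemma 2.6(b) to the composite mapping from time $t_0$ to time $t_i$. The coefficients of $z_{V^-}-z_{V^+}$ have absolute sum at most $2$, so

$$
\|z_{V^-}(t_0)-z_{V^+}(t_0)\|+|c_{V^-}-c_{V^+}|\ge\varepsilon/4 .
$$

Put $W_V=\|z_V(t_0)\|^2+c_V^2\in[0,2]$. One of the two differences above is at least $\varepsilon/8$. Lemma 2.3(b) and its scalar analogue therefore give

$$
\tfrac12(W_{V^-}+W_{V^+})\ge W_V+\gamma(\varepsilon/8).
$$

Passing $d$ times to the half with the larger value, we reach a block with $W_V\ge d\gamma(\varepsilon/8)>2$. This is a contradiction. ∎

We now treat many orbits, the $k$th of which is restarted every $2^k$ steps. The threshold in the next lemma is independent of the number $K$ of orbits. This lemma is the only place where tameness is needed.

**Lemma 2.9.** *Let $E$ be tame. For each $a\in\mathbb N$ there is $n(a)$, depending only on $E$ and $a$, with the following property. Consider a chain on $Q=\{0,\dots,2^K-1\}$. For $1\le k\le K$, let $z_k$ be an orbit on each dyadic subinterval of length $2^k$. If $n(a)\le n\le K$, then $Q$ splits into at most $2^{K-n/2}$ intervals, on each of which $(z_k)_{n\le k\le K}$ is $(1/a)$-quiet.*

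*Proof.* For a set $\Lambda$ of indices, let $2^Kc(\Lambda,a)$ be the least number of intervals in a partition of $Q$ such that $(z_k)_{k\in\Lambda}$ is $(1/a)$-quiet on each interval. Indices greater than $K$ are ignored, and $c(\emptyset,a)=0$. Since the norm is nonincreasing along an orbit,

$$
c(\{k\},a)\le a2^{-k}. \tag{2.4}
$$

Fix $r$ so large that $\Phi=A_{r+1}$ satisfies $\Phi(a)\ge\max\{40,1/\eta_2(1/a)\}$ for all $a$.

*Claim.* Let $n\ge\Phi(a)$ and $\Lambda\subset[n,K]$. Suppose that, for each $j\in\Lambda$, the set $\Lambda\cap[4j,\infty)$ is covered by at most $j+1$ sets $\Lambda'$ with $c(\Lambda',\Phi(a))\le2^{-j}$. Then $c(\Lambda,a)\le2^{-n/2}$.

To prove the claim, fix $j\in\Lambda$. Add to its cover the $3j$ singletons $\{k\}$ with $j\le k<4j$. For each nonempty set $\Lambda'$ in the enlarged cover, refine a partition attaining $c(\Lambda',\Phi(a))$ by the dyadic intervals of length $2^j$. Then apply Lemma 2.8 on every piece, with $y=z_j$ and $\varepsilon=1/a$.

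A common refinement of partitions into intervals has at most as many pieces as those partitions have together. By (2.4) and $\Phi(a)\le j$, we obtain a partition with at most

$$
2^K\Phi(a)\sum_{\Lambda'}\big(2^{-j}+c(\Lambda',\Phi(a))\big)\le2^Kj\big((4j+1)+2j+(j+1)\big)2^{-j}\le2^K\cdot9j^22^{-j}
$$

pieces. On each piece $z_j$ is an orbit, and $\langle z_k,Jz_j\rangle$ has oscillation at most $1/a$ for every $k\ge j$ in $\Lambda$. Take the common refinement over $j\in\Lambda$. Since $n\ge40$,

$$
c(\Lambda,a)\le\sum_{j\ge n}9j^22^{-j}=18(n^2+2n+3)2^{-n}\le2^{-n/2}.
$$

This proves the claim.

Next we prove by induction on $s\ge0$ that, for all $a$,

$$
c\big([n,A_s(n)),a\big)\le2^{-n/2}\qquad\text{whenever }n\ge\Phi^{\circ(s+1)}(a). \tag{2.5}
$$

For $s=0$ this follows from (2.4). Assume it for $s$, and let $j\ge n\ge\Phi^{\circ(s+2)}(a)$. Put $m_i=A_s^{\circ i}(4j)$ for $0\le i\le j$. The $j$ intervals $[m_i,m_{i+1})$ cover $[4j,A_{s+1}(j))$, and $A_{s+1}(j)\ge A_{s+1}(n)$. By the induction hypothesis, used with $\Phi(a)$ in place of $a$,

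$$
c\big([m_i,m_{i+1}),\Phi(a)\big)\le2^{-m_i/2}\le2^{-j}.
$$

The claim now gives (2.5) for $s+1$.

Finally we prove that, for all $a$,

$$
c([n,K],a)\le2^{-n/2}\qquad\text{whenever }n\ge n(a):=\Phi^{\circ(r+2)}(a). \tag{2.6}
$$

We use downward induction on $n$, for all $a$ at once. There is nothing to prove for $n>K$. Let $n\ge n(a)$ and $j\in[n,K]$. Take the $j$ intervals constructed above with $s=r$, and add the interval $[m_j,K]$. Here $m_j=\Phi(j)>n$, and

$$
m_j\ge\Phi(n(a))=n(\Phi(a)).
$$

The downward induction hypothesis gives $c([m_j,K],\Phi(a))\le2^{-m_j/2}\le2^{-j}$. The claim now proves (2.6). ∎

## 3. Main Result

**Theorem 3.1.** *Let $E$ be a separable, uniformly convex and uniformly smooth Banach space, and let $C\subset E$ be nonempty, closed and convex. Let $(R_\omega)$ be a stationary family of nonexpansive self-mappings of $C$, and let $f:\Omega\to C$ be measurable. Assume that*

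(i) *$E$ is tame, or almost every $R_\omega$ is averaged;*

(ii) *$C$ is bounded, or $\mathbb E\|f-g_0\|<\infty$ for some invariant section $g_0$.*

*Then there is an invariant section $g$ such that, for almost every $\omega$,*

$$
\frac1N\sum_{n=0}^{N-1}R_\omega R_{\sigma\omega}\cdots R_{\sigma^{n-1}\omega}f(\sigma^n\omega)\rightharpoonup g(\omega).
$$

*Proof.* Put $(\mathbf Rh)(\omega)=R_\omega h(\sigma\omega)$. If $C$ is bounded, $\mathbf R$ is a nonexpansive self-mapping of $L^2(\Omega;C)$, and Lemma 2.1 supplies an invariant section. So the second alternative of (ii) holds in both cases. We discard invariant null sets without comment, and write $\mathcal I$ for the $\sigma$-algebra of invariant sets.

The proof has six steps. Until Step 6, we assume that $\|f-g_0\|\le L$ for a constant $L>0$.

**Step 1. Normalization.** Apply Lemma 2.1 to the mapping $h\mapsto\mathbf R(g_0+h)-g_0$ on the set

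$$
\{h\in L^2(\Omega;E):\ g_0+h\in C\text{ and }\|h\|\le L\text{ almost surely}\}.
$$

We obtain an invariant section $g$ with $\|f-g\|\le2L$, such that the Cesàro means of $\mathbf R^nf-g$ tend weakly to $0$ in $L^2(\Omega;E)$. Rescale so that $2L=1$, and put

$$
D_\omega=(C-g(\omega))\cap B,\qquad G_\omega v=R_\omega\big(g(\sigma\omega)+v\big)-g(\omega).
$$

Then $G_\omega:D_{\sigma\omega}\to D_\omega$ is nonexpansive and fixes $0$. Write $(\mathbf Gh)(\omega)=G_\omega h(\sigma\omega)$ and

$$
y_n=\mathbf G^n(f-g)=\mathbf R^nf-g,\qquad m_N=\frac1N\sum_{n<N}y_n .
$$

By Mazur's lemma,

$$
0\in\overline{\operatorname{conv}}\{y_a:a\ge a_0\}\quad\text{in }L^2(\Omega;E),\qquad\text{for every }a_0. \tag{3.1}
$$

Fix $\nu\in\mathbb N$, and put $N_k=\nu4^k$ and $x_k=m_{N_k}$. In Steps 2–5 we show that $x_k\rightharpoonup0$ almost surely. We write $\omega_u=\sigma^{-u}\omega$. For each $\omega$, the sets $D_{\omega_u}$ and the mappings $G_{\omega_u}$ form a chain.

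**Step 2. The means are almost invariant.** We show that for each $\varepsilon>0$ there is a constant $\Gamma(\varepsilon)$ such that

$$
\mathbb P\big(\|\mathbf G^im_N-m_N\|>\varepsilon\big)\le\Gamma(\varepsilon)\,i/N\qquad(i\ge0,\ N\ge1). \tag{3.2}
$$

By taking $\Gamma(\varepsilon)\ge8/\varepsilon$, we may assume that $2i/N\le\varepsilon/4$. Put

$$
\ell_{nm}=\|y_n-y_m\|\circ\sigma^i-\|y_{n+i}-y_{m+i}\|\ge0,\qquad\ell=\frac1{N^2}\sum_{n,m<N}\ell_{nm}.
$$

At most $2iN$ integer points of $[0,N)^2$ lie outside $[i,N+i)^2$. Since $\sigma$ preserves $\mathbb P$, it follows that $\mathbb E\ell\le4i/N$.

Fix $\omega$, and draw $M$ indices independently and uniformly from $\{0,\dots,N-1\}$. By Lemma 2.3(c) we can choose $M$, depending only on $E$ and $\varepsilon$, so that the following has probability greater than $1/2$: the sample means of $y_n(\sigma^i\omega)$ and of $y_{n+i}(\omega)$ are both within $\varepsilon/4$ of their expectations.

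Let $\delta$ be given by Lemma 2.2 for $\varepsilon/4$ and $M$. Suppose that $\ell(\omega)\le\delta/(2M^2)$. By Markov's inequality, with probability at least $1/2$ all sampled pairs satisfy $\ell_{nm}(\omega)\le\delta$. So some sample has both properties. Lemma 2.2, applied to $G_\omega\cdots G_{\sigma^{i-1}\omega}$, gives

$$
\Big\|(\mathbf G^im_N)(\omega)-\frac1N\sum_{n<N}y_{n+i}(\omega)\Big\|\le\frac{3\varepsilon}4 .
$$

The last mean is within $2i/N\le\varepsilon/4$ of $m_N(\omega)$. Markov's inequality for $\ell$ now proves (3.2). By the Borel–Cantelli lemma, almost surely

$$
\|\mathbf G^ix_k-x_k\|\to0\quad(k\to\infty),\qquad\text{for every fixed }i. \tag{3.3}
$$

**Step 3. Long means are quiet.** We show that, almost surely,

$$
d_n:=\sup_{n\le j\le k}\big|\langle x_k,Jx_j\rangle-\langle x_k,Jx_j\rangle\circ\sigma\big|\longrightarrow0 . \tag{3.4}
$$

Suppose first that $E$ is tame. Fix $a\in\mathbb N$. Choose $\varepsilon>0$ so that moving $v$ and $w$ by at most $\varepsilon$ inside $B$ changes $\langle v,Jw\rangle$ by at most $1/a$. Let $n(a)\le n\le K$. For $0\le u<2^K$ and $k\le K$, put

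$$
z_k(u)=(\mathbf G^ix_k)(\omega_u),\qquad\text{where } i=u\bmod2^k .
$$

Each $z_k$ is an orbit on the dyadic intervals of length $2^k$. So, for every $\omega$, Lemma 2.9 gives a partition into at most $2^{K-n/2}$ intervals on which $(z_k)_{n\le k\le K}$ is $(1/a)$-quiet.

Let $X$ be the event that the expression under the supremum in (3.4) exceeds $3/a$ for some $n\le j\le k\le K$. Suppose that $1\le u<2^K$ and $\omega_u\in X$. Then either $u$ is the left endpoint of an interval of the partition, or $\|z_k(v)-x_k(\omega_v)\|>\varepsilon$ for some $k\in[n,K]$ and some $v\in\{u-1,u\}$. By (3.2), the last inequality has probability at most $\Gamma(\varepsilon)2^{-k}$ for each $k$ and $v$. Counting the times $u$ and taking expectations, we get

$$
\mathbb P(X)\le\frac{2^{K-n/2}}{2^K-1}+4\Gamma(\varepsilon)2^{-n}.
$$

Let $K\to\infty$, and then $n\to\infty$. This shows that $\mathbb P(d_n>3/a)\to0$. Since $d_n$ is nonincreasing and $a$ is arbitrary, (3.4) follows.

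Suppose instead that the $R_\omega$ are averaged. The nonnegative functions $\|y_n\|\circ\sigma-\|y_{n+1}\|$ have summable expectations, so they tend to $0$ almost surely. Also

$$
y_{n+1}(\omega)=(1-\beta)y_n(\sigma\omega)+\beta v_n,\qquad\|v_n\|\le\|y_n(\sigma\omega)\|,
$$

where $\beta\in(0,1)$ depends only on $\omega$. Uniform convexity gives $\|y_{n+1}(\omega)-y_n(\sigma\omega)\|\to0$. Hence $\|x_k(\omega)-x_k(\sigma\omega)\|\to0$, and (3.4) follows from the uniform continuity of $J$ on $B$.

**Step 4. A single orbit settles down relative to all long means.** For $u\ge0$, consider the orbits

$$
y(u)=y_u(\omega_u),\qquad \zeta_k(u)=(\mathbf G^ux_k)(\omega_u).
$$

Define the measurable functions

$$
\Delta_a(\omega)=\sup_{b>a}\max\Big\{\|y(a)\|^2-\|y(b)\|^2,\ \limsup_{k\to\infty}\big|\langle\zeta_k(b),Jy(b)\rangle-\langle\zeta_k(a),Jy(a)\rangle\big|\Big\}.
$$

By (3.3), replacing $\zeta_k(u)$ with $x_k(\omega_u)$ does not change $\Delta_a$. We show that

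$$
\Delta_a\to0\quad\text{almost surely as }a\to\infty. \tag{3.5}
$$

Take $\omega$ such that (3.3) and (3.4) hold along its whole $\sigma$-orbit. If (3.5) fails at $\omega$, there are $\varepsilon\in(0,1]$ and times $a_1<b_1<a_2<b_2<\cdots$ such that the maximum above exceeds $\varepsilon$ for each pair $(a_l,b_l)$.

Fix $m>1/\eta_2(\varepsilon)$. By (3.3) and (3.4), the family $(\zeta_k)_{k\ge n}$ is $\eta_2(\varepsilon)$-quiet on $[0,b_m]$ for some $n$. The partition given by Lemma 2.8 must separate $a_l$ from $b_l$ for every $l\le m$. It therefore has more than $m$ pieces, which contradicts that lemma.

**Step 5. All weak cluster points are zero.** Let $r(\omega)$ be the supremum of the norms of the weak cluster points of $(x_k(\omega))$. It is measurable, since it equals $\sup_\psi\limsup_k\langle x_k(\omega),\psi\rangle$, where $\psi$ runs through a countable dense subset of the unit ball of $E^*$.

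Fix $\omega$ and a cluster point $q_0$. A diagonal argument gives a subsequence $(k_i)$ and points $q_1,q_2,\ldots$ such that

$$
x_{k_i}(\sigma^t\omega)\rightharpoonup q_t\qquad\text{for all }t\ge0 .
$$

For $t\ge1$, consider the mapping $G_\omega\cdots G_{\sigma^{t-1}\omega}$. It sends $y_a(\sigma^t\omega)$ to $y_{a+t}(\omega)$. By (3.3), it sends $x_k(\sigma^t\omega)$ to $x_k(\omega)+o(1)$. By Mazur's lemma in $E\times E$, for every $n$ the pair $(q_t,q_0)$ is a norm limit of convex combinations of the pairs $(x_k(\sigma^t\omega),x_k(\omega))$ with $k\ge n$.

Take $t=1$. Lemma 2.6(b) and (3.4) then give $\|q_0\|\le\|q_1\|$. Hence $r\le r\circ\sigma$. Both sides have the same expectation, so $r=r\circ\sigma$ almost surely. In particular,

$$
\|q_t\|\le r(\omega)\qquad(t\ge0). \tag{3.6}
$$

Fix $\varepsilon,\lambda\in(0,1]$, and put $Z_a=\{\Delta_a\ge\eta_1(\varepsilon)\}$. Suppose that $\sigma^{t+a}\omega\notin Z_a$. For large $n$, consider the points

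$$
y_a(\sigma^t\omega),\ x_n(\sigma^t\omega),\ x_{n+1}(\sigma^t\omega),\ \dots
$$

in this order. They satisfy the hypothesis of Lemma 2.6(b) for the mapping above. For the pairs that involve the first point, this follows from the definition of $\Delta_a$ with $b=a+t$. For the other pairs it follows from (3.3) and (3.4).

Apply that lemma with the coefficient $\lambda/2$ on the first point and one half of Mazur's coefficients on the others. Passing to the limit, we get

$$
\|q_0+\lambda y_{t+a}(\omega)\|\le\|q_t+\lambda y_a(\sigma^t\omega)\|+2\varepsilon+2\cdot\mathbf 1_{Z_a}(\sigma^{t+a}\omega).
$$

The indicator makes this true for all $t\ge1$ and $a\ge0$, since both norms are at most $2$. Squaring, and using Lemma 2.3(a) and (3.6), we obtain

$$
\begin{aligned}
\|q_0\|^2+2\lambda\langle y_{t+a}(\omega),Jq_0\rangle\le{}&r(\omega)^2+2\lambda\langle y_a(\sigma^t\omega),Jq_t\rangle\\
&+\lambda\theta(\lambda)+8\varepsilon+8\cdot\mathbf 1_{Z_a}(\sigma^{t+a}\omega).
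\end{aligned}\tag{3.7}
$$

Let $h=\sum_aw_ay_a$ be a finite convex combination with constant weights. Multiply (3.7) by $w_a$ and sum over $a$. Bound $\langle h(\sigma^t\omega),Jq_t\rangle$ by $\|h(\sigma^t\omega)\|$. Then average over $1\le t\le N_{k_i}$ and let $i\to\infty$. For each fixed $a$, the averages of $y_{t+a}(\omega)$ tend weakly to $q_0$. Birkhoff's theorem therefore gives

$$
(1+2\lambda)\|q_0\|^2\le r^2+2\lambda\,\mathbb E(\|h\|\mid\mathcal I)+\lambda\theta(\lambda)+8\varepsilon+8\sum_aw_a\mathbb P(Z_a\mid\mathcal I).
$$

The exceptional null set does not depend on $q_0$. Take the supremum over $q_0$ and integrate:

$$
2\lambda\,\mathbb Er^2\le2\lambda\,\mathbb E\|h\|+\lambda\theta(\lambda)+8\varepsilon+8\sum_aw_a\mathbb P(Z_a).
$$

By (3.1) and (3.5), we can choose $h$ so that $\mathbb E\|h\|$ and the last sum are both arbitrarily small. Let $\varepsilon\to0$, divide by $\lambda$, and let $\lambda\to0$. We find that $r=0$, and so $x_k\rightharpoonup0$, almost surely.

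**Step 6. All lengths, and integrable $f-g_0$.** We now know that, almost surely, $m_{\nu4^k}\rightharpoonup0$ for every $\nu\in\mathbb N$. Fix $d$. For each large $N$ there is $N'=\nu4^k$ with

$$
4^d\le\nu\le4^{d+1},\qquad N\le N'\le(1+4^{-d})N.
$$

Then $\|m_N-m_{N'}\|\le2\cdot4^{-d}$. Since $d$ is arbitrary, $m_N\rightharpoonup0$. This proves the theorem when $f-g_0$ is bounded.

In general, let $f_L$ be the point of the segment $[g_0,f]$ at distance $\min\{L,\|f-g_0\|\}$ from $g_0$. Let $g_L$ be the invariant section just obtained for $f_L$. By nonexpansiveness and Birkhoff's theorem,

$$
\limsup_{N\to\infty}\Big\|\frac1N\sum_{n<N}(\mathbf R^nf-\mathbf R^nf_L)\Big\|\le\mathbb E(\|f-f_L\|\mid\mathcal I).
$$

The right side decreases to $0$ almost surely as $L\to\infty$ through the integers. By weak lower semicontinuity of the norm, $(g_L)$ is almost surely a Cauchy sequence. Its limit $g$ is an invariant section, and the means of $\mathbf R^nf$ converge weakly to $g$. ∎

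We can now answer the question of Section 1.

**Theorem 3.2.** *Let $E$ and $C$ be as in Theorem 3.1. Let $(T_\omega)$ be a stationary family of nonexpansive self-mappings of $C$, with coefficients $\alpha_1,\alpha_2,\alpha_3\ge0$ as in Definition 2.5. Assume that*

(i) *$E$ is tame, or $\alpha_2>0$ almost surely;*

(ii) *$C$ is bounded, or there is $z\in C$ with $T_\omega z=z$ almost surely.*

*Then, for almost every $\omega$, the weak limits*

$$
U_{\infty,k}x=\operatorname*{w-lim}_{N\to\infty}\frac1N\sum_{n=k}^{k+N-1}U_{n,k}x
$$

*exist for all $x\in C$ and $k\ge1$. They define nonexpansive mappings, which satisfy*

$$
U_{\infty,k}=\alpha_1^kT_kU_{\infty,k+1}+\alpha_2^kU_{\infty,k+1}+\alpha_3^kI. \tag{3.8}
$$

*If, moreover, $\alpha_1,\alpha_2>0$ almost surely and $\bigcap_jF(T_j)\ne\emptyset$, then $S=U_{\infty,1}$ satisfies $F(S)=\bigcap_jF(T_j)$.*

*Proof.* Fix $x\in C$, and put

$$
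R_\omega v=\alpha_1(\omega)T_\omega v+\alpha_2(\omega)v+\alpha_3(\omega)x .
$$

This mapping is nonexpansive, and it is averaged when $\alpha_2(\omega)>0$. In the second case of (ii), we restrict it to the bounded set $C\cap(z+\|x-z\|B)$, which it preserves. We have

$$
U_{n,k}x=R_{\sigma^{k-1}\omega}\cdots R_{\sigma^{n-1}\omega}x.
$$

So Theorem 3.1 with $f=x$ gives the limits and (3.8) at $x$, almost surely. All the means are nonexpansive in $x$. Using a countable dense subset of $C$, we obtain one null set that works for all $x$.

For the last assertion, every $z\in\bigcap_jF(T_j)$ is fixed by all the $U_{\infty,k}$. Conversely, fix such a $z$, and suppose that $U_{\infty,k}x=x$. Then (3.8) writes $x$ as a convex combination of $T_kU_{\infty,k+1}x$, $U_{\infty,k+1}x$ and $x$. These points lie in the ball $z+\|x-z\|B$, of which $x$ is an extreme point. Hence $U_{\infty,k+1}x=x$ and $T_kx=x$. Induction on $k$ gives $F(S)\subset\bigcap_jF(T_j)$. ∎

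**Remark 3.3.** Averaging is necessary, as $T_j=-I$ with coefficients $(1,0,0)$ shows. Norm convergence can fail even for a constant sequence in Hilbert space with coefficients $(\frac12,\frac12,0)$, by the example of Bauschke and Tung [17].

The last assertion of Theorem 3.2 can fail when $\alpha_2=0$. Let $T_j$ alternate between $|x|$ and $-|x|$ on $[-1,1]$, with coefficients $(1,0,0)$. Then $S=T_1$, although $0$ is the only common fixed point.

We do not know whether hypothesis (i), or uniform smoothness, can be removed from Theorem 3.1.

## 4. Application

Theorem 3.2 also covers S-mappings generated directly by strict pseudocontractions. We first recall the definition and one inequality.

**Definition 4.1.** Let $\lambda>0$. A mapping $T:C\to C$ is a *$\lambda$-strict pseudocontraction* if, for all $x,y\in C$,

$$
\langle(I-T)x-(I-T)y,\,J(x-y)\rangle\ge\lambda\|(I-T)x-(I-T)y\|^2 .
$$

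**Lemma 4.2** (see [18]). *In $L^p$, $2\le p<\infty$, we have $\|x+h\|^2\le\|x\|^2+2\langle h,Jx\rangle+(p-1)\|h\|^2$ for all $x,h$.*

**Theorem 4.3.** *Let $C$ be a nonempty closed convex subset of a separable space $L^p$, $2\le p<\infty$. Let $(T_\omega)$ be a stationary family of $\lambda(\omega)$-strict pseudocontractions of $C$, with $\lambda$ measurable, and let the coefficients satisfy*

$$
(p-1)\alpha_1\le2\lambda(\alpha_1+\alpha_2).
$$

*Suppose that $C$ is bounded, or that there is $z\in C$ with $T_\omega z=z$ almost surely. Then, for almost every $\omega$, the means $\frac1N\sum_{n=1}^NS_nx$ converge weakly for every $x\in C$, and their limit is a nonexpansive function of $x$.*

*Proof.* Put $t=\alpha_1/(\alpha_1+\alpha_2)$, with $t=0$ if the denominator vanishes, and put $\widetilde T_\omega=(1-t)I+tT_\omega$. By Lemma 4.2,

$$
\|\widetilde T_\omega x-\widetilde T_\omega y\|^2\le\|x-y\|^2-t\big(2\lambda-(p-1)t\big)\|(I-T_\omega)x-(I-T_\omega)y\|^2 .
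$$

So $\widetilde T_\omega$ is nonexpansive, and it fixes every fixed point of $T_\omega$. The family $(\widetilde T_\omega)$, with coefficients $(\alpha_1+\alpha_2,0,\alpha_3)$, generates the same mappings $U_{n,k}$. Since $L^p$ is tame, Theorem 3.2 applies. ∎
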